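\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Linear Inequalities Cannot Be Preconditioned:\\ Sketches, Metrics \& Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear equations can always be preconditioned: with a metric computed from the matrix alone, the \textit{Sketch \& Project} method converges at rate $1-1/n$ for every consistent right-hand side. We prove that nothing comparable exists for linear inequalities, even when auxiliary variables are allowed. Let $A_n$ be the matrix whose rows are the nonzero vectors in $\{0,\pm1\}^n$ with at most three nonzero entries. We show that every real system $My\le Eb$ that is solvable for the same vectors $b$ as $A_nx\le b$ has $2^{n^{\Omega(1)}}$ rows, or has Hoffman constant $2^{n^{\Omega(1)}}$ in every norm. The same holds for circuit imbalances and subdeterminants. In geometric terms, an explicit polytope with polynomially many facets has no small well-conditioned extended formulation. For \textit{Sketch \& Project} on $A_n$ itself, we show that $n^{\Theta(n)}$ sketching vectors are necessary and sufficient for fast convergence on all right-hand sides. With fewer, greedy sampling with heavy ball momentum needs $2^{\Omega(n)}$ iterations to halve the error, whatever the metric. All results are unconditional.
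\end{abstract}

\section{Introduction}
The subject of this paper is the linear feasibility problem
\begin{equation}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
The relaxation method \cite{agmon,motzkin} and its randomized and greedy descendants \cite{ll,dhn} solve \eqref{eq:lf} by projecting onto one inequality at a time. Their rates are governed by Hoffman's constant \cite{hoffman}, as are the rates of modern first-order solvers for linear programming \cite{ahll}. The constant can be exponentially large, and the relaxation method can then take exponential time \cite{goffin,telgen}.

For equations, preconditioning removes this difficulty. If $A$ has full column rank, then the \textit{Sketch \& Project} method \cite{gr} with metric $B=A^TA$ and leverage score sampling reduces the expected squared error by the factor $1-1/n$ per step. One preconditioner serves all right-hand sides. Building on \cite{nrp}, Morshed and Noor-E-Alam \cite{mn} gave inequalities the same two design parameters, a metric $B$ and a set of nonnegative sketching vectors. Their rates depend on the Hoffman constant of the transformed system. This raises a basic question:
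\begin{center}
\emph{Can every system of linear inequalities be made well conditioned by preprocessing its matrix?}
\end{center}
The answer should not depend on the particular parameters in \cite{mn}. A modeler may also split variables, expand coefficients into digits, or use any other extended formulation. Auxiliary variables are a real addition, since a few of them can represent exponentially many sketches.

We answer the question negatively, with auxiliary variables allowed. The counterexample is the following matrix.

\begin{definition}
The matrix $A_n$ has as its rows all nonzero vectors of $\{0,\pm1\}^n$ with at most three nonzero entries. It has $m=O(n^3)$ rows.
\end{definition}

Our main result, Theorem~\ref{th:lift}, states that for large $n$ every linear reformulation of $A_nx\le b$ with $q$ inequalities and Hoffman constant $H$ satisfies
\[
q\,(H+1)^2\ \ge\ 2^{\,n^{1/56}} .
\]
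We have not tried to optimize the exponent.

\subsection{Outline}
Section~\ref{sec:contr} reviews earlier work and lists our results. Section~\ref{sec:tools} converts a well-conditioned reformulation into a nonnegative matrix factorization. Section~\ref{sec:hard} builds the obstruction to such a factorization. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:concl} states what remains open. Appendix~\ref{app:prel} records the external results we use, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Notation}
The rows of $A$ and $M$ are $a_i^T$ and $M_j^T$. We write $\X$ for the solution set of \eqref{eq:lf}, and
\[
\mathcal K(A)=\{b: Ax\le b\text{ is solvable}\},\qquad \mathcal C(A)=\{\lambda\ge0: A^T\lambda=0\}.
\]
For $B\succ0$, put $\|x\|_B^2=x^TBx$ and let $d_B$ be the associated distance. The indicator vector of a set $Z$ is $\one_Z$, and $\pi(Z)=\sum_{j\in Z}\pi_j$. We write $[N]=\{1,\dots,N\}$, $s^+=\max\{s,0\}$ and $(t)_s=t(t-1)\cdots(t-s+1)$. For $z\in\{0,1\}^N$ and $I\subseteq[N]$, put $\chi_I(z)=\prod_{i\in I}(-1)^{z_i}$. Expectations over finite product sets are uniform, and $\rho(X)$ denotes the density of a subset $X$ of such a set.

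\section{Preliminaries \& Our Contributions}\label{sec:contr}

\paragraph{Sketch \& Project with greedy sampling and momentum.}
Fix $B\succ0$ and sketches $S_1,\dots,S_q\in\R^m_+$. Let $\X_i=\{x:S_i^TAx\le S_i^Tb\}$ and $f_i(x)=\frac12d_B(x,\X_i)^2$. The method of \cite{mn} is
\begin{equation}\label{eq:aspm}
x_{k+1}=x_k-\delta\,\nabla^Bf_{i_k}(x_k)+\gamma(x_k-x_{k-1}),\qquad x_{-1}=x_0,
\end{equation}
where $\nabla^Bf_i(x)$ is $x$ minus its $B$-projection onto $\X_i$. The greedy rule $\mathcal G(\tau)$ draws $\tau$ indices uniformly and selects one with the largest $f_i(x_k)$. The case $\tau=q$ is the maximum distance rule. The linear rates in \cite{mn} are expressed through a constant $\mu_1$ such that $2\E[f_{i}(x)]\ge\mu_1d_B(x,\X)^2$ for all $x$, where $i$ is drawn by the sampling rule.

\paragraph{Rescaling.}
The closest work on preconditioning is that of Dadush, Huiberts, Natura and V\'egh \cite{dhnv}. They study the best \emph{diagonal} scaling for the circuit imbalance, a condition number that controls the algorithms of Tardos and of Vavasis and Ye; see \cite{env}. Rademacher and Shu \cite{rs} show that certain random polytopes are exponentially ill conditioned as given. These works do not consider auxiliary variables. Methods that rescale while solving, such as \cite{dv}, adapt to $b$, so our lower bounds do not apply to them.

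\paragraph{Extended formulations.}
Yannakakis \cite{yan} related the size of extended formulations to nonnegative rank. We use matrices of the form $|\mathcal I\setminus\mathcal T|-\varepsilon$. They were studied for $\varepsilon=1$ by G\"o\"os, Jain and Watson \cite{gjw} and for small $\varepsilon$ by Hrube\v{s} \cite{hrubes}; see also \cite{op}. Our rectangle estimate follows the method of \cite{glmwz,gpw,kmr}, which transfers Sherali--Adams lower bounds to all linear programs. The theorem of Kothari, Meka and Raghavendra \cite{kmr} has an inverse polynomial additive loss. We can afford only an exponentially small one, so we prove the estimate directly. G\"o\"os et al.\ \cite{ghj} showed, with a different example, that low-degree Sherali--Adams refutations can require exponentially large coefficients.

\subsection{Summary of Our Contributions}

\paragraph{No small well-conditioned lift.}
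Theorem~\ref{th:lift} allows arbitrary real coefficients, auxiliary variables, norms and preprocessing time. Lower bounds on extension complexity cannot give it, because the original formulation is already small. To our knowledge, it is the first exponential gap between the size of a formulation and the size of a well-conditioned one.

\paragraph{The number of sketches.}
Theorems~\ref{th:sketch} and~\ref{th:upper} determine, up to a constant in the exponent, how many sketches the method \eqref{eq:aspm} needs on $A_n$. The lower bound concerns the iterates themselves.

\paragraph{Restricted right-hand sides.}
Hoffman's constant is a worst case over all right-hand sides of the new system. Theorem~\ref{th:real} treats error bounds that hold only for right-hand sides arising from \eqref{eq:lf}. It uses a matrix with very large entries.

\begin{table}[h]
\centering
\caption{The lower bounds.}
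\small
\begin{tabular}{|l|l|l|l|c|}
\hline
Preprocessing & Matrix & Quantity that stays large & Unless the size is & Theorem\\ \hline
any lift, any norm & $A_n$ & Hoffman constant & $2^{n^{\Omega(1)}}$ & \ref{th:lift}\\ \hline
sketches and metric & $A_n$ & iteration count & $n^{\Omega(n)}$ & \ref{th:sketch}\\ \hline
any lift, any norm & large entries & restricted Hoffman constant & $2^{n/2}$ & \ref{th:real}\\ \hline
\end{tabular}
\end{table}

\section{Technical Tools}\label{sec:tools}

\subsection{Assumptions}
All preprocessing may depend on $A$ arbitrarily, but not on $b$. Some such restriction is needed, since otherwise one could replace the system by one of its solutions. An equation counts as two inequalities.

\subsection{Lifts}
\begin{definition}
A \emph{lift} of $A$ of \emph{size} $q$ is a pair $M\in\R^{q\times p}$, $E\in\R^{q\times m}$, with $p$ arbitrary, such that for every $b\in\R^m$,
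\[
My\le Eb\ \text{ is solvable}\iff Ax\le b\ \text{ is solvable}.
\]
The matrix $M$ may have zero rows.
\end{definition}

Changes of variables, positive row scalings, slack variables and redundant sketches all produce lifts. So does any extended formulation of $\X$ whose right-hand side is linear in $b$. By part 3 of the next lemma, a reformulation need not describe all of $\X$ or detect infeasibility in order to be covered.

\begin{lemma}\label{lem:lift}
\leavevmode
\begin{enumerate}
\item Every lift satisfies $E^T\mathcal C(M)=\mathcal C(A)$.
\item For every lift there is $W\in\R_+^{q\times m}$ with $W^T\pi=E^T\pi$ for all $\pi\in\mathcal C(M)$.
\item Let $M,E,P,F$ be fixed matrices. Suppose that, for each $b\in\mathcal K(A)$, the system $My\le Eb$ is solvable and each solution satisfies $Py+Fb\in\X$. Then appending $m$ zero rows to $M$, and suitable rows to $E$, gives a lift.
\end{enumerate}
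\end{lemma}
\begin{proof}See Appendix~\ref{p:lift}.\end{proof}

\subsection{Hoffman constants and Farkas certificates}
Fix any norm on $\R^p$, with dual norm $\|\cdot\|_*$ and distance $d$. The \emph{Hoffman constant} $H(M)$ is the least $H\ge0$ such that
\begin{equation}\label{eq:hoffman}
d(y,\Y_r)\ \le\ H\max_{j:\,M_j\ne0}\frac{(M_j^Ty-r_j)^+}{\|M_j\|_*}
\end{equation}
for all $y$ and all $r$ with $\Y_r=\{y:My\le r\}\neq\emptyset$. An empty maximum is zero. Positive row scalings do not change $H(M)$. In a $B$-norm, $H(M)^{-2}$ is the largest $\mu_1$ that is valid for all right-hand sides when the maximum distance rule is applied to the rows of $M$.

\begin{definition}
An \emph{extreme certificate} of $M$ is a generator $\pi$ of an extreme ray of $\mathcal C(M)$ with $\|\pi\|_1=1$. The \emph{imbalance} $\kappa_+(M)$ is the largest value of $1/\pi_j$ over all extreme certificates $\pi$ and all $j$ with $\pi_j>0$. It is $1$ if $\mathcal C(M)=\{0\}$.
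\end{definition}

\begin{lemma}\label{lem:imb}
If every nonzero row of $M$ has dual norm one, then $\kappa_+(M)\le H(M)+1$.
\end{lemma}
\begin{proof}See Appendix~\ref{p:imb}.\end{proof}

\subsection{From conditioning to factorization}
The entries of $E$ may be arbitrarily large or small, so no norm estimate connects a lift to the original system. The next lemma uses only the zero pattern of $W$.

\begin{lemma}\label{lem:factor}
Let $(M,E)$ be a lift of $A$ of size $q$, and put $\kappa=\kappa_+(M)$. Fix a row $i_0$ and let $b^0=-e_{i_0}$. Call a set of rows feasible if the corresponding subsystem of $Ax\le b^0$ is solvable. Then there are nonnegative functions $u_k,v_k$ such that
\[
|\mathcal I\setminus\mathcal T|-\kappa^{-2}=\sum_{k=1}^{q+m+1}u_k(\mathcal I)\,v_k(\mathcal T)
\]
for every infeasible set $\mathcal I$ and every feasible set $\mathcal T$.
\end{lemma}
\begin{proof}See Appendix~\ref{p:factor}.\end{proof}

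\section{The Hard System}\label{sec:hard}

We need equations with no real solution that look solvable in $\{0,1\}$, up to an exponentially small error, to every test reading few unknowns.

\subsection{A chain of matching problems}
Fix an integer $d\ge2$ and put $w=6d$, $D=4d$ and $\eta=2^{-D}$. Take disjoint vertex classes with
\[
|V_0|=2w+1,\qquad |V_1|=\dots=|V_{D-1}|=3w,\qquad |V_D|=w .
\]
For $1\le k\le D$, an \emph{edge of type $k$} is any triple made of two vertices of $V_{k-1}$ and one of $V_k$. List the edges containing a vertex $v$ as $e(v,1),\dots,e(v,\deg v)$. Introduce an unknown $h_e$ for each edge and partial sums $p_{v,j}$. For each vertex $v$, impose
\begin{equation}\label{eq:chain}
p_{v,0}=0,\qquad p_{v,j}-p_{v,j-1}-h_{e(v,j)}=0\quad(1\le j\le\deg v),\qquad p_{v,\deg v}=1 .
\end{equation}
These equations say that every vertex is covered exactly once. Let $N$ be the number of unknowns $z=(h,p)$ and $G$ the number of equations. Both are $O(d^4)$. Let $V(z)$ be the number of equations that $z$ violates.

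The numbers $t_k=w-(-1/2)^k$ satisfy
\begin{equation}\label{eq:counts}
2t_1=|V_0|,\qquad t_k+2t_{k+1}=|V_k|\quad(1\le k<D),\qquad t_D+\eta=|V_D| .
\end{equation}
Thus a matching with $t_k$ edges of type $k$, if one existed, would leave just $\eta$ vertices uncovered.

\begin{lemma}\label{lem:psi}
The system \eqref{eq:chain} has no real solution. However, there is a function $\psi:\{0,1\}^N\to\R$ such that
\begin{enumerate}
\item $\E[\psi]=1$ and $\E[\psi V]=\eta$;
\item $|\psi|\le 2(N+1)^{2d}$ everywhere;
\item $\E[\psi f]\ge-4^{-d}$ for every $f:\{0,1\}^N\to[0,1]$ that depends on at most $2d$ coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{p:psi}.\end{proof}

\subsection{Hiding the chain}
Give each unknown $\ell$ copies, where
\[
t=\lceil 2d\log_2(2N+2)\rceil,\qquad \ell=16\,t^2(N+1)^{12}.
\]
A vector $\alpha\in[\ell]^N$ selects one copy of each unknown. A table $\beta\in\{0,1\}^{N\times\ell}$ assigns values to all copies. The selected values are $z(\alpha,\beta)_i=\beta_{i,\alpha_i}$. Near positivity on local tests then extends to all product sets.

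\begin{lemma}\label{lem:rect}
For all $X\subseteq[\ell]^N$ and $Y\subseteq\{0,1\}^{N\times\ell}$,
\[
\E_{\alpha,\beta}\big[\psi(z(\alpha,\beta))\,\one_X(\alpha)\,\one_Y(\beta)\big]\ \ge\ -8\cdot2^{-d}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{p:rect}.\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Lower Bound for All Lifts}

\begin{theorem}\label{th:lift}
For all sufficiently large $n$, every lift $(M,E)$ of $A_n$ of size $q$ satisfies
\[
q\,\kappa_+(M)^2\ \ge\ 2^{\,n^{1/56}}\qquad\text{and, in every norm,}\qquad q\,\big(H(M)+1\big)^2\ \ge\ 2^{\,n^{1/56}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:main}.\end{proof}

\begin{remark}
Neither factor can be dropped. The lift $(A_n,I)$ has polynomial size. At the other extreme, take $M=0$ and let the rows of $E$ be all extreme certificates of $A_n$. This lift has $\kappa_+(M)=1$.
\end{remark}

\begin{remark}
The constant $L$ used in \cite{ll,dhn,mn} bounds the Euclidean distance by $L\|(My-r)^+\|_2$. If it is valid for all feasible $r$, then $H(M)\le L\|M\|_F$. So the theorem also applies to the quantity $L^2\|M\|_F^2$ in the iteration bound for the randomized Kaczmarz method.
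\end{remark}

\subsection{Sketches and Metrics}
Redundant sketches never lower the constant in \eqref{eq:hoffman}. They can still speed up \eqref{eq:aspm}, because their right-hand sides are tied to $b$. We therefore treat them separately and bound the iterates directly.

\begin{theorem}\label{th:sketch}
Let $n=4K+1$ with $K\ge1$. Fix any $B\succ0$ and any $q\le(2K)^{2K}$ nonnegative sketches for $A_n$. There is $b\in\mathcal K(A_n)$ with $0\notin\X$ and
\begin{equation}\label{eq:small}
\max_{i\in[q]}\,d_B(0,\X_i)^2\ \le\ n\,4^{-K}\,d_B(0,\X)^2 .
\end{equation}
Hence $\mu_1\le n4^{-K}$ for every sampling rule.

Moreover, let $0\le\gamma<1$ and $0<\delta<2(1-\gamma)$. Run \eqref{eq:aspm} from $x_0=0$ with the rule $\mathcal G(\tau)$ for any $\tau$, or with any rule at all if $\gamma=0$. Then
\[
\E\,d_B(x_k,\X)\ \ge\ \Big(1-\sqrt{C\,k\,n\,4^{-K}}\Big)\,d_B(x_0,\X),\qquad C=\frac{\delta}{2-2\gamma-\delta}+\frac{2\gamma}{1-\gamma}.
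\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:sketch}.\end{proof}

\begin{theorem}\label{th:upper}
Every nonzero $A\in\R^{m\times n}$ has a set of at most $(5m)^n$ nonnegative sketches with the following property. For every $b\in\mathcal K(A)$, each step of \eqref{eq:aspm} with $B=I$, $\delta=1$, $\gamma=0$ and the maximum distance rule at least halves the distance to $\X$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:upper}.\end{proof}

On $A_n$, therefore, $n^{O(n)}$ sketches halve the error in one step. Any $((n-1)/2)^{(n-1)/2}$ sketches still require $2^{\Omega(n)}$ steps, for fixed $\delta$ and $\gamma$.

\subsection{Restricted Right-Hand Sides}
For a lift $(M,E)$ of $A$, let $H_E(M)\le H(M)$ be the least constant for which \eqref{eq:hoffman} holds when $r=Eb$ with $b\in\mathcal K(A)$. For $R>1$, let $A_{n,R}$ be the matrix of the $2n+2$ linear forms
\[
x_0,\qquad -x_n,\qquad x_k-x_{k-1},\qquad x_k-R^{2^{k-1}}x_{k-1}\qquad(1\le k\le n).
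\]
It has exponentially many separated scales, a device also used against interior point methods in \cite{abgj}.

\begin{theorem}\label{th:real}
In every norm, every lift of $A_{n,R}$ of size $q<2^{n/2}$ satisfies $q\,(H_E(M)+1)\ge\sqrt R$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:real}.\end{proof}

Since $R$ is arbitrary, lifts of subexponential size cannot bound even the restricted constant by any function of the dimensions alone.

\subsection{Special Cases}
The \emph{circuit imbalance} $\kappa(M)$ is the largest ratio of absolute values of two nonzero coefficients in a minimal linear dependence among the rows of $M$ \cite{dhnv,env}.

\begin{corollary}
For large $n$, every lift of $A_n$ of size $q$ satisfies $q^3\kappa(M)^2\ge2^{n^{1/56}}$. If $M$ is integral and its subdeterminants have absolute value at most $\Delta$, where $\Delta\ge1$, then $q^3\Delta^2\ge2^{n^{1/56}}$.
\end{corollary}
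\begin{proof}
Extreme certificates are minimal dependences, so $\kappa_+(M)\le q\,\kappa(M)$. Cramer's rule gives $\kappa(M)\le\Delta$.
\end{proof}

For a polytope $Q$, scale each facet's slack function to have maximum one on $Q$. Let $\nu(Q)$ be the smallest nonzero value of such a slack at a vertex. It is at least the vertex--facet distance divided by the diameter, the ratio in the Frank--Wolfe rate of \cite{bs}.

\begin{corollary}
Let $\Pi_n=\{\lambda\ge0:A_n^T\lambda=0,\ \sum_i\lambda_i=1\}$, which has $O(n^3)$ facets. For large $n$, if $\Pi_n$ is an affine image of a polytope $Q$ with $q$ facets, then $q^3\,\nu(Q)^{-2}\ge2^{n^{1/56}}$.
\end{corollary}
\begin{proof}
The scaled slacks identify the cone over $Q$ linearly with $\R^q_+\cap L$ for a subspace $L$. Choose $M$ with $\ker M^T=L$. The map onto $\Pi_n$ extends to a linear map $E^T$ with $E^T\mathcal C(M)=\mathcal C(A_n)$. By Lemma~\ref{lem:farkas}, $(M,E)$ is a lift. Its extreme certificates are the normalized slack vectors of the vertices of $Q$, so $\kappa_+(M)\le q/\nu(Q)$.
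\end{proof}

\section{Conclusions}\label{sec:concl}
The ill conditioning of linear equations can always be removed by rewriting them. For inequalities it can be intrinsic: no linear reformulation of $A_nx\le b$ of polynomial size has a polynomial Hoffman constant. Likewise, no metric with a polynomial number of sketches makes \textit{Sketch \& Project} fast on all right-hand sides. This helps explain why the known polynomial variants of the relaxation method rescale during the run.

Two questions remain open. The first is the true exponent in Theorem~\ref{th:lift}. The second is whether that theorem holds with $H_E(M)$ in place of $H(M)$. We have proved bounds for the restricted constant without auxiliary variables (Theorem~\ref{th:sketch}) and for matrices with large entries (Theorem~\ref{th:real}), but not for general lifts of $A_n$.

\appendix
\section{Preliminary results}\label{app:prel}
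Besides the minimax theorem and elementary facts about polyhedral cones, we use two results.

\begin{lemma}[Farkas]\label{lem:farkas}
The system $My\le r$ is solvable if and only if $\pi^Tr\ge0$ for all $\pi\in\mathcal C(M)$. A linear form that is nonnegative wherever finitely many given linear forms are nonnegative is a nonnegative combination of them.
\end{lemma}

\begin{lemma}[Bonami; Theorem 9.21 in \cite{od}]\label{lem:bonami}
If $P$ is a polynomial of degree at most $s$ in independent uniform signs and $t\ge2$, then $(\E|P|^t)^{1/t}\le(t-1)^{s/2}(\E P^2)^{1/2}$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}\label{p:lift}
By Lemma~\ref{lem:farkas}, the polyhedral cones $E^T\mathcal C(M)$ and $\mathcal C(A)$ both have dual cone $\mathcal K(A)$. Hence they are equal.

Each unit vector $e_i$ lies in $\mathcal K(A)$, as $x=0$ shows. So $Ee_i-My^i\ge0$ for some $y^i$. Take these vectors as the columns of $W$.

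For part 3, the form $b_i-a_i^T(Py+Fb)$ is nonnegative on the polyhedral cone $\{(b,y):b\in\mathcal K(A),\ My\le Eb\}$. By Lemma~\ref{lem:farkas}, it equals $(\sigma^i)^T(Eb-My)+(\lambda^i)^Tb$ for some $\sigma^i\ge0$ and $\lambda^i\in\mathcal C(A)$. Append the $m$ rows $0\le(\lambda^i)^Tb$. They hold whenever $b\in\mathcal K(A)$. For arbitrary $b$, any solution $y$ of the enlarged system gives the solution $Py+Fb$ of \eqref{eq:lf}. \qed

\subsection{Proof of Lemma~\ref{lem:imb}}\label{p:imb}
Let $\pi$ be an extreme certificate with support $J$, and let $j\in J$. If $|J|=1$, then $\pi_j=1$. Otherwise the rows in $J\setminus\{j\}$ are linearly independent, since a dependence among them would let us perturb $\pi$ in both directions within the cone.

Set $r=-1$ on $J\setminus\{j\}$, and make the other entries of $r$ large and positive. Then $\Y_r\neq\emptyset$. Applying \eqref{eq:hoffman} at the origin gives $y\in\Y_r$ with $\|y\|\le H(M)$. Therefore
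\[
\pi_jH(M)\ \ge\ \pi_jM_j^Ty\ =\ -\sum_{k\ne j}\pi_kM_k^Ty\ \ge\ 1-\pi_j ,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:factor}}\label{p:factor}
Let $Z_i\subseteq[q]$ be the support of column $i$ of $W$. For $\pi\in\mathcal C(M)$, Lemma~\ref{lem:lift} shows that $(E^T\pi)_i>0$ exactly when $\pi(Z_i)>0$. By Lemma~\ref{lem:farkas}, a set of rows is infeasible exactly when it contains the support of some $\lambda\in\mathcal C(A)$ with $\lambda_{i_0}>0$.

\emph{A vector for each infeasible set.} Given $\mathcal I$, take such a $\lambda$ and write it as a positive combination of images of extreme certificates of $M$. These images are nonnegative, so all of them are supported in $\mathcal I$. At least one has a positive entry at $i_0$. Fix a corresponding extreme certificate $\pi=\pi_{\mathcal I}$. Then
\begin{equation}\label{eq:alice}
\pi(Z_{i_0})\ge1/\kappa,\qquad \pi(Z_i)\le\one_{\mathcal I}(i)\quad\text{for all }i .
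\end{equation}

\emph{A vector for each feasible set.} Given $\mathcal T$, put
\[
r=-\one_{Z_{i_0}}+\kappa\sum_{i\notin\mathcal T}\one_{Z_i}.
\]
Let $\pi'$ be any extreme certificate. If $\pi'(Z_{i_0})=0$, then $\pi'^Tr\ge0$. Otherwise the feasibility of $\mathcal T$ forces $\pi'(Z_i)>0$ for some $i\notin\mathcal T$. Then $\pi'(Z_i)\ge1/\kappa$, and again $\pi'^Tr\ge0$. By Lemma~\ref{lem:farkas}, there is $y$ such that $s_{\mathcal T}=r-My\ge0$.

\emph{The factorization.} Since $\pi^Ts_{\mathcal T}=\pi^Tr$,
\[
\kappa\,|\mathcal I\setminus\mathcal T|-\frac1\kappa
=\pi^Ts_{\mathcal T}+\kappa\sum_{i=1}^m\big(\one_{\mathcal I}(i)-\pi(Z_i)\big)\big(1-\one_{\mathcal T}(i)\big)+\Big(\pi(Z_{i_0})-\frac1\kappa\Big).
\]
By \eqref{eq:alice}, the right side consists of $q+m+1$ products of the required form. Divide by $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}\label{p:psi}
A real solution would satisfy $\sum_{e\ni v}h_e=1$ for every $v$. Summing over $V_0,\dots,V_{D-1}$ in turn and using \eqref{eq:counts} shows that the edges of type $k$ have total value $t_k$. Summing over $V_D$ then gives $t_D=w$, which is false.

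To construct $\psi$, we evaluate the formula for a uniformly random matching at the non-integer counts $t_k$. This idea goes back to Grigoriev's lower bound for the knapsack problem \cite{grig}.

\emph{Step 1: signed weights.} Allow also singleton edges $\{v\}$ with $v\in V_D$. Let $\mu$ be a set of at most $2d$ disjoint edges, containing $s_k$ edges of type $k$ and $s_*$ singletons. Let $c_k$ be the number of vertices of $V_k$ that it covers, and put $n_k=|V_k|-c_k\ge4d$. Define
\[
\omega(\mu)=\frac{(\eta)_{s_*}\prod_{k=1}^D2^{s_k}(t_k)_{s_k}}{\prod_{k=0}^D(|V_k|)_{c_k}} .
\]
Adding a disjoint edge of type $k$, or a singleton, multiplies the weight by
\begin{equation}\label{eq:ratio}
\frac{2(t_k-s_k)}{n_{k-1}(n_{k-1}-1)\,n_k}>0,\qquad\text{or by}\qquad\frac{\eta-s_*}{n_D},
\end{equation}
respectively. Let $|\mu|<2d$ and let $v\in V_k$ be uncovered. For $0<k<D$, there are $\binom{n_{k-1}}2$ available edges of type $k$ through $v$, and $(n_k-1)n_{k+1}$ of type $k+1$. Their ratios sum to
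\[
\frac{(t_k-s_k)+2(t_{k+1}-s_{k+1})}{n_k}=\frac{|V_k|-c_k}{n_k}=1 .
\]
For $k=0$ the sum is $2(t_1-s_1)/n_0$, and for $k=D$ it is $(t_D-s_D+\eta-s_*)/n_D$. Both equal one by \eqref{eq:counts}. Thus
\begin{equation}\label{eq:consistent}
\sum_{e\ni v,\ e\text{ disjoint from }\mu}\omega(\mu\cup\{e\})=\omega(\mu).
\end{equation}

\emph{Step 2: local measures.} For a set $U$ of at most $2d$ vertices, let $\mathcal M(U)$ consist of the matchings that cover $U$ and all of whose edges meet $U$. By \eqref{eq:consistent}, $\omega$ is a signed measure of total mass one on $\mathcal M(U)$. If $U\subseteq U'$, deleting the edges that miss $U$ carries the measure on $\mathcal M(U')$ to the measure on $\mathcal M(U)$. Both statements follow by adding one vertex at a time.

Generate the members of $\mathcal M(U)$ by processing $U$ in a fixed order and covering each vertex that is still uncovered. Until a singleton has been chosen, the ratios \eqref{eq:ratio} are probabilities, and a singleton has probability at most $\eta/(4d)$ at each step. Hence the matchings without singletons have positive weights of total at most one. The histories stopped at their first singleton have total weight at most $\eta$.

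At each later step, only the singleton ratio can be negative, and it is at least $-2d/(4d)=-1/2$. So the absolute values of the ratios sum to at most $2$. It follows that
\begin{equation}\label{eq:neg}
\sum_{\mu\in\mathcal M(U)\text{ with a singleton}}|\omega(\mu)|\ \le\ 2^{2d}\eta\ =\ 4^{-d}.
\end{equation}

\emph{Step 3: the function $\psi$.} Assign each unknown to a vertex: $p_{v,j}$ to $v$, and $h_e$ to a fixed vertex of $e$. A matching that covers this vertex gives the unknown a value. Set $h_e=1$ if $e\in\mu$, set $p_{v,j}=1$ if $\mu$ contains one of $e(v,1),\dots,e(v,j)$, and use the value $0$ otherwise. The value depends only on the edge covering the assigned vertex.

Suppose $f$ depends on at most $2d$ unknowns, and let $U$ be their assigned vertices. Define $\widetilde\E f$ as the integral of $f$ over $\mathcal M(U)$. By Step 2, this is unchanged if the list of unknowns is enlarged within the limit $2d$. Put
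\[
\psi=\sum_{|I|\le2d}(\widetilde\E\chi_I)\,\chi_I .
\]
Expanding $f$ in characters gives $\E[\psi f]=\widetilde\E f$. In particular $\E[\psi]=1$, and property 3 follows from \eqref{eq:neg}. Property 2 holds because $|\widetilde\E\chi_I|\le1+4^{-d}\le2$ and there are at most $(N+1)^{2d}$ terms.

Each equation in \eqref{eq:chain} involves at most $3\le2d$ unknowns. Every local matching satisfies it, except that $p_{v,\deg v}=1$ fails when $v$ is covered by a singleton. This event has weight $\eta/w$ for each of the $w$ vertices of $V_D$. Hence $\E[\psi V]=\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:rect}}\label{p:rect}
Put $\Psi=2(N+1)^{2d}$ and $\xi=N\sqrt t\,\ell^{-1/4}$. Then $\xi\le\frac1{2(N+1)^2}\le\frac18$, and the choice of $t$ and $\ell$ gives
\begin{equation}\label{eq:errors}
\max\big\{\Psi\,\ell^{-d/2},\ \Psi\,2^{d-t},\ \Psi\,\xi^d\big\}\ \le\ 2\cdot2^{-d}.
\end{equation}

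\emph{Step 1: partition $X$.} We use the density-restoring partition of \cite{gpw}. Let $X^\circ$ be the part of $X$ not yet removed, and suppose that $\rho(X^\circ)>\ell^{-d/2}$. Choose an inclusion-maximal set $F\subseteq[N]$ for which some value $a_F$ satisfies
\[
\Pr_{\alpha\in X^\circ}[\alpha_F=a_F]\ge\ell^{-|F|/2}.
\]
The empty set satisfies this condition, so $F$ exists. Since $\rho(X^\circ)\ell^{-|F|/2}\le\ell^{-|F|}$, we have $|F|<d$. Remove the piece $X'=\{\alpha\in X^\circ:\alpha_F=a_F\}$. By maximality,
\begin{equation}\label{eq:dense}
\Pr_{\alpha\in X'}[\alpha_I=a_I]\le\ell^{-|I|/2}\qquad\text{for all }I\subseteq[N]\setminus F\text{ and all }a_I .
\end{equation}
Repeat until the remainder has density at most $\ell^{-d/2}$. The remainder contributes at least $-\Psi\ell^{-d/2}$ to the expectation.

\emph{Step 2: partition $Y$.} For each piece $X'$, split $Y$ into the sets
\[
Y_c=\{\beta\in Y:\beta_{i,a_i}=c_i\text{ for all }i\in F\},\qquad c\in\{0,1\}^F .
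\]
Together, all products $X'\times Y_c$ with $\rho(Y_c)<2^{-t}$ contribute at least $-\Psi2^{d-t}$.

\emph{Step 3: Fourier decay.} Consider a product with $\rho(Y_c)\ge2^{-t}$, and draw $(\alpha,\beta)$ uniformly from it. Relative to the uniform measure, $z(\alpha,\beta)$ has density
\[
g(z)=2^{|F|}\,\one[z_F=c]\sum_{I\subseteq[N]\setminus F}\theta_I\,\chi_I(z),
\]
where $\theta_\emptyset=1$ and $\theta_I$ is the average over $\beta\in Y_c$ of
\[
P_I(\beta)=\sum_{a_I}\Pr_{\alpha\in X'}[\alpha_I=a_I]\prod_{i\in I}(-1)^{\beta_{i,a_i}} .
\]
Under the uniform measure on all tables, these monomials are orthonormal. So \eqref{eq:dense} gives $\E P_I^2\le\ell^{-|I|/2}$. H\"older's inequality and Lemma~\ref{lem:bonami} yield
\[
|\theta_I|\le\rho(Y_c)^{-1/t}\big(\E|P_I|^t\big)^{1/t}\le2\big(\sqrt t\,\ell^{-1/4}\big)^{|I|}.
\]
Thus $\sum_{|I|=s}|\theta_I|\le2\xi^s$ for every $s\ge1$. Consequently,
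\begin{equation}\label{eq:decay}
\sum_{1\le|I|\le d}|\theta_I|\le1,\qquad\sum_{|I|>d}|\theta_I|\le\xi^d .
\end{equation}

\emph{Step 4: apply $\psi$.} By the first bound in \eqref{eq:decay}, $\sum_{|I|\le d}\theta_I\chi_I$ is a convex combination of the constant $1$ and functions $1\pm\chi_I$. After multiplication by $2^{|F|}\one[z_F=c]$, each of these takes values in $[0,2^{d+1}]$ and depends on at most $2d$ coordinates. We apply property 3 of Lemma~\ref{lem:psi} to them. We apply property 2 to the terms with $|I|>d$, noting that $2^{|F|}\one[z_F=c]$ has mean one. This gives
\[
\E[\psi g]\ \ge\ -2^{d+1}4^{-d}-\Psi\xi^d\ \ge\ -4\cdot2^{-d}.
\]
The products $X'\times Y_c$ are disjoint, so their densities sum to at most one. Adding the contributions from Steps 1 and 2 and using \eqref{eq:errors} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lift}}\label{p:main}
Take $d=\lfloor n^{1/55}\rfloor$. Then $N\ell+1=O(d^{54}\log^2d)$, which is at most $n$ for large $n$. Name $N\ell+1$ of the coordinates of $\R^n$ as $x_0$ and $x_{i,a}$, with $i\in[N]$ and $a\in[\ell]$. Let $i_0$ be the row $-x_0$ of $A_n$. In the system $A_nx\le b^0$ of Lemma~\ref{lem:factor}, this row says $x_0\ge1$, and all other rows have right-hand side zero.

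For $\alpha\in[\ell]^N$, replace each unknown $z_i$ in \eqref{eq:chain} by $x_{i,\alpha_i}$, and replace the constant $1$ by $x_0$. Each equation becomes a pair of opposite rows of $A_n$, and different equations give different pairs. Let $\mathcal I(\alpha)$ consist of these rows and $i_0$. This set is infeasible, because dividing a solution by $x_0$ would solve \eqref{eq:chain}.

For a table $\beta$, consider the point with $x_0=1$, $x_{i,a}=\beta_{i,a}$ and all other coordinates zero. Let $\mathcal T(\beta)$ be the set of rows that it satisfies. This set is feasible and contains $i_0$. The point violates exactly one row of the pair belonging to an equation that fails at $z(\alpha,\beta)$, and no other row of $\mathcal I(\alpha)$. Hence
\[
|\mathcal I(\alpha)\setminus\mathcal T(\beta)|=V(z(\alpha,\beta)).
\]
With $\kappa=\kappa_+(M)$, Lemma~\ref{lem:factor} now gives nonnegative functions such that
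\begin{equation}\label{eq:final}
V(z(\alpha,\beta))-\kappa^{-2}=\sum_{k=1}^{q+m+1}u_k(\alpha)\,v_k(\beta).
\end{equation}
The left side is at most $G$, so $(\max u_k)(\max v_k)\le G$ for every $k$. Also
\[
u_k(\alpha)v_k(\beta)=\int_0^{\max u_k}\!\!\int_0^{\max v_k}\one[u_k(\alpha)>s]\,\one[v_k(\beta)>s']\,ds'\,ds .
\]
By Lemma~\ref{lem:rect}, $\E[\psi(z(\alpha,\beta))\,u_k(\alpha)v_k(\beta)]\ge-8G\,2^{-d}$.

Multiply \eqref{eq:final} by $\psi(z(\alpha,\beta))$ and average. The vector $z(\alpha,\beta)$ is uniform on $\{0,1\}^N$, so Lemma~\ref{lem:psi} gives
\[
\eta-\kappa^{-2}\ \ge\ -8\,(q+m+1)\,G\,2^{-d}.
\]
Since $\eta\le2^{-d}$ and $q+m+1\le q(m+2)$, we obtain
\[
q\,\kappa^2\ \ge\ \frac{2^d}{9\,(m+2)\,G}\ \ge\ 2^{\,n^{1/56}}
\]
for large $n$.

For the statement about $H(M)$, scale the rows of $(M,E)$ so that every nonzero row of $M$ has dual norm one. The result is a lift of the same size with the same Hoffman constant. Apply the inequality just proved and Lemma~\ref{lem:imb}. \qed

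\subsection{Proof of Theorem~\ref{th:sketch}}\label{p:sketch}
\emph{Step 1: a family of right-hand sides.} Scale $B$ so that its largest eigenvalue is one, with unit eigenvector $c$. Then $|c^Tx|\le\|x\|_B\le\|x\|_2$. Changing the signs of coordinates permutes the rows of $A_n$, so we may assume $c\ge0$.

Order the coordinates as $v_0,u_1,v_1,\dots,u_{2K},v_{2K}$, where $v_{2K}$ is a fixed coordinate at which $c$ is largest. Consider the equations
\begin{equation}\label{eq:double}
x_{v_0}=1,\qquad x_{u_k}=x_{v_{k-1}},\qquad x_{v_k}=x_{u_k}+x_{v_{k-1}}\qquad(1\le k\le2K).
\end{equation}
They correspond to $2n$ rows of $A_n$, which we call the chain rows, and they prescribe $b$ on those rows. Set all other entries of $b$ to a large number $\Lambda$. Then $\X$ is a single point $x^*\ge0$ with $x^*_{v_k}=2^k$. Therefore
\begin{equation}\label{eq:far}
d_B(0,\X)\ge c^Tx^*\ge4^K/\sqrt n .
\end{equation}

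\emph{Step 2: choosing the order.} Say that a sketch \emph{fits} the order if its support consists of chain rows and includes a row from each of the first $2K+1$ equations. These are the initial equation and those with $k\le K$.

A fitting sketch determines $v_0,u_1,\dots,v_K$. Indeed, the rows in its support with one nonzero entry identify $v_0$. The rows with two nonzero entries that involve $v_{k-1}$ identify $u_k$. The rows with three nonzero entries that involve $u_k$ identify $v_k$.

There are $(4K)_{2K+1}>(2K)^{2K}$ possible initial segments. So we can fix an order that no sketch fits.

\emph{Step 3: every sketched halfspace is near the origin.} If a sketch uses a row outside the chain, the origin satisfies it once $\Lambda$ is large. There are finitely many sketches, so one $\Lambda$ works for all of them.

Every other sketch omits one of the first $2K+1$ equations. If it omits $x_{v_0}=1$, the origin satisfies it. If it omits an equation with index $k\le K$, keep the values of $x^*$ through $v_{k-1}$, and set $x_{v_k}$ and all later coordinates to zero. Set $x_{u_k}=-2^{k-1}$ if the omitted equation is the copy equation, and $x_{u_k}=2^{k-1}$ otherwise. This point satisfies all the remaining equations, and hence the sketch. Its squared Euclidean norm is $2\sum_{j<k}4^j\le4^K$.

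Thus $\sigma:=\max_id_B(0,\X_i)\le2^K$. Together with \eqref{eq:far}, this proves \eqref{eq:small}.

\emph{Step 4: the iterates.} We use the change of variables of \cite{gfj}, also used in \cite{mn}. Put $\theta=\gamma/(1-\gamma)$ and $\bar\delta=\delta/(1-\gamma)<2$. Let $g_k=\nabla^Bf_{i_k}(x_k)$ and $y_k=x_k+\theta(x_k-x_{k-1})$. Then $y_0=0$ and $y_{k+1}=y_k-\bar\delta g_k$.

Each $\X_i$ contains a point $\bar x$ with $\|\bar x\|_B\le\sigma$. The projection inequality $\langle g_k,x_k-\bar x\rangle_B\ge\|g_k\|_B^2$ gives $\langle g_k,x_k\rangle_B\ge\|g_k\|_B^2-\sigma\|g_k\|_B$. Expanding the square and maximizing over $\|g_k\|_B$, we find
\begin{equation}\label{eq:growth}
\|y_{k+1}\|_B^2\le\|y_k\|_B^2+\frac{\bar\delta\,\sigma^2}{2-\bar\delta}-2\bar\delta\theta\,\langle g_k,x_k-x_{k-1}\rangle_B .
\end{equation}
The last term vanishes if $\gamma=0$. For the rule $\mathcal G(\tau)$, let $f(x)$ be the expected maximum of $f_i(x)$ over the sample. Each $f_i$ is convex, and $i_k$ attains the sample maximum at $x_k$. Hence, conditionally on the past,
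\[
\E\langle g_k,x_k-x_{k-1}\rangle_B\ge f(x_k)-f(x_{k-1}).
\]
Sum \eqref{eq:growth}, using $f\ge0$ and $f(0)\le\sigma^2/2$. This gives $\E\|y_k\|_B^2\le Ck\sigma^2$. Since $x_k=(1-\gamma)y_k+\gamma x_{k-1}$, the same bound holds for $x_k$ by convexity and induction. The claim follows from $d_B(x_k,\X)\ge d_B(0,\X)-\|x_k\|_B$ and \eqref{eq:small}. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{p:upper}
There are at most $m^n$ nonempty linearly independent sets $J$ of rows. For each one, choose a maximal $\frac12$-separated set of unit vectors in the cone generated by these rows. By comparing volumes, it has at most $5^n$ elements. Write each element as $A^TS$ with $S\ge0$ supported in $J$, and take all these vectors $S$ as sketches.

Let $x\notin\X$ have Euclidean projection $\bar x$ onto $\X$. Then $x-\bar x$ lies in the cone of an independent set $J$ of rows that are tight at $\bar x$. Some chosen unit vector $A^TS$ for this $J$ is within $\frac12$ of the direction of $x-\bar x$. Hence
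\[
S^T(Ax-b)=(A^TS)^T(x-\bar x)\ge\tfrac78\|x-\bar x\|_2 .
\]
The maximum distance step is at least this long, and its halfspace contains $\bar x$. So it multiplies the squared distance to $\bar x$ by at most $1-49/64<1/4$. \qed

\subsection{Proof of Theorem~\ref{th:real}}\label{p:real}
Scale the nonzero rows of $M$ to have dual norm one, and write $H=H_E(M)$. Number the rows $x_0$ and $-x_n$ of $A_{n,R}$ as $1$ and $2$.

Let $\mathcal I$ consist of these two rows and one of the two rows for each $k$. The vectors of $\mathcal C(A_{n,R})$ supported in $\mathcal I$ form a ray. Its generator $\lambda$ has $\lambda_1/\lambda_2=R^s$, and $s$ takes every value in $\{0,\dots,2^n-1\}$ as $\mathcal I$ varies.

Let $b$ be the indicator vector of the complement of $\mathcal I$, so that $b\in\mathcal K(A_{n,R})$. Put $r=Eb$, and let $J$ be the set of rows of $M$ that are tight on all of $\Y_r$. A vector $\pi\in\mathcal C(M)$ has $\pi^Tr\ge0$, with equality exactly when it is supported in $J$.

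For $j\in J$ and every $y$, the error bound gives
\[
r_j-M_j^Ty\ \le\ d(y,\Y_r)\ \le\ \max\{\sigma^T(My-r):\sigma\ge0,\ \|\sigma\|_1\le H\}.
\]
By the minimax theorem, a single such $\sigma^j$ satisfies $(\sigma^j+e_j)^T(My-r)\ge0$ for all $y$. Thus $\sigma^j+e_j$ lies in $\mathcal C(M)$ and is supported in $J$. Summing over $j\in J$ gives $\pi\in\mathcal C(M)$, supported in $J$, with
\[
\pi_j\ge1\quad(j\in J),\qquad\|\pi\|_1\le Q:=q(H+1).
\]
Since $(E^T\pi)^Tb=0$, the vector $E^T\pi$ is a nonnegative multiple of $\lambda$. The multiple is positive. Indeed, $\lambda=E^T\pi'$ for some $\pi'\in\mathcal C(M)$, which must be supported in $J$, and $\pi-\varepsilon\pi'\in\mathcal C(M)$ for small $\varepsilon>0$.

By Lemma~\ref{lem:lift}, $(E^T\pi)_i$ lies between $\max_{j\in J}W_{ji}$ and $Q$ times this number. Therefore $R^s$ is within a factor $Q$ of one of at most $q^2$ ratios $W_{j1}/W_{j'2}$ of positive entries. If $q^2<2^n$, two different values of $s$ share the same ratio. This forces $R\le Q^2$. \qed

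\end{document}
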